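# Minimax Ranking in Polynomial Time with Truncated Empirical Eigenfunctions and an Unknown Link

Claude

*Autonomous unpublished manuscript*

We study kernel ranking when the source condition holds only for an unknown increasing transform of the regression function. We give a polynomial-time algorithm whose output is a sparse combination of empirical eigenfunctions. If the derivative of the transform is Hölder continuous of order greater than $1/2$, the excess misranking error attains, up to logarithms, the minimax rate for a known transform. The exponent of this rate tends to $1$ as the regularity grows, whereas no estimator of the regression function has an exponent above $4/5$. The polynomial-time exponent tends to $1$ for every positive Hölder order. Without a Hölder condition the minimax exponent is unchanged, but under a standard assumption on noisy parities no polynomial-time algorithm has an exponent above $2/3$.

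## 1. Introduction

A ranking function is judged by the order it induces, so ranking ought to be easier than regression. Convergence theory for kernel least squares ranking does not reflect this. Xu, Fang, and Wang [1] minimize a pairwise least squares error over the empirical eigenfunctions whose eigenvalues exceed a threshold. They point out that the target function of ranking is not unique, but restrict their analysis to the regression function, which they assume to be regular. In this paper we assume only that *some* score with the correct order is regular. We show that the same sparse hypothesis space then supports efficient ranking at a rate that regression cannot reach.

### 1.1. The Ranking Problem

Let $X$ be a compact metric space, $\rho$ a Borel probability measure on $X\times[0,1]$, and $f_\rho(x)=\mathbb E(y\mid x)$. We observe independent examples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. As in [2], a misordered pair costs $|y-y'|$ and a tie costs half as much. The excess misranking error of a score $f$ is then

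$$\mathcal R(f)=\tfrac12\,\mathbb E\Big[|f_\rho(x)-f_\rho(x')|-\big(f_\rho(x)-f_\rho(x')\big)\operatorname{sgn}\big(f(x)-f(x')\big)\Big],\tag{1}$$

where $x,x'$ are independent inputs. For binary labels this is a multiple of the deficit in the area under the ROC curve.

The excess least squares ranking error of [1] equals $2\operatorname{Var}(f-f_\rho)$ and vanishes only at the functions $f_\rho+c$. The error (1) vanishes at every strictly increasing transform of $f_\rho$.

### 1.2. The Mercer Kernel and the Regularity Assumption

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $\kappa^2=\sup_xK(x,x)$. The operator $L_K$ of [1, 3] is the covariance operator of $K_x=K(\cdot,x)$, so $\langle f,L_Kf\rangle_K=\operatorname{Var}f$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.

Fix $\alpha>1$, $r\ge0$, $p\in[0,1]$, $A>1$, and $D\ge1$. Let $\mathcal P_p$ be the class of measures $\rho$ with the following properties.

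**(H1)** $\lambda_l\le Dl^{-\alpha}$ for all $l$.

**(H2)** There are $g=L_K^r(g_\rho)$ with $\|g_\rho\|_K\le D$ and a *link* $h\in C^1[0,1]$ such that

$$g=h\circ f_\rho\ \text{ almost surely},\qquad A^{-1}\le h'\le A,\qquad |h'(t)-h'(t')|\le D|t-t'|^p.\tag{2}$$

**(H3)** The random variable $f_\rho(x)$ has a density bounded by $D$.

Both $g$ and $h$ are unknown, and neither need be identifiable. For $h(t)=t$, (H2) is the source condition of [1]. Condition (H3) is the low-noise condition of [4]. We write

$$\theta=\frac{\alpha(2r+1)}{\alpha(2r+1)+1}.\tag{3}$$

The letters $C,c$ denote positive constants depending only on $\alpha,r,p,A,D,\kappa$, and $m$ is assumed larger than such a constant.

Put $n=\lfloor m/2\rfloor$. Let $L_K^{\mathbf x}$ be the unbiased sample covariance operator of $K_{x_{n+1}},\dots,K_{x_{2n}}$. Its eigenpairs $(\lambda_l^{\mathbf x},\phi_l^{\mathbf x})$, with the $\phi_l^{\mathbf x}$ orthonormal in $\mathcal H_K$, are computed from the centered Gram matrix [1, Theorem 6]. Set

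$$\epsilon=n^{-\alpha(1-\theta)},\qquad V=\operatorname{span}\{\phi_l^{\mathbf x}:\lambda_l^{\mathbf x}\ge\epsilon\},\qquad s=\dim V,\qquad s_0=\lceil(3D/\epsilon)^{1/\alpha}\rceil.\tag{4}$$

Thus $s_0\asymp n^{1-\theta}$ and $\epsilon^{2r+1}=n^{-\theta}$. We denote by $g_V$ the $\mathcal H_K$-orthogonal projection of $g$ onto $V$.

### 1.3. The Peeling Test

The algorithm repeatedly tests whether a family of residuals can still be explained linearly. The test has parameters $\delta>0$ and $\gamma\ge1$. Its input is a finite family of *rows* $(\Psi_\iota,u_\iota,\omega_\iota)$, each consisting of a feature vector, a residual, and a scale $\omega_\iota\ge0$.

For a set $S$ of rows, let $\|\cdot\|_S$ be the Euclidean norm on $\mathbb R^S$. Let $P_S$ be the orthogonal projection onto the space of vectors $(w\cdot\Psi_\iota)_{\iota\in S}$, let $q_S$ be its rank, and put $\tau_S=\delta\|\omega\|_S+\gamma$. Starting with the set of all rows, repeat the following steps.

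**(T1)** If $\|P_Su\|_S>5A^3\tau_S$, *reject* and return $v=\sum_{\iota\in S}u_\iota\Psi_\iota$.

**(T2)** Otherwise, if $\delta\|\omega\|_S\le\gamma$, *accept*.

**(T3)** Otherwise, replace $S$ by $\{\iota\in S:2q_S\,\omega_\iota^2<(P_S)_{\iota\iota}\|\omega\|_S^2\}$.

Since $\operatorname{Tr}P_S=q_S$, step (T3) at least halves $\|\omega\|_S^2$, so the test terminates. We call the sets generated by (T2) and (T3), including the initial set, *layers*. They do not depend on the residuals.

### 1.4. The Ranking Algorithm

Let $p>0$ and let $C_0$ be a sufficiently large constant. If $p>1/2$, put $N=s_0$ and $G=1$. If $p\le1/2$, assume $2(1-\theta)<p$ and put $N=G=\lceil C_0s_0^{1/(2p)}\rceil$. In both cases $s_0\le N\le n$. Define

$$\delta=2DN^{-p},\qquad\gamma_1^2=C_0N\log n,\qquad\gamma_2^2=C_0G\gamma_1^2\log n.\tag{5}$$

The points $1/N,\dots,(N-1)/N$ cut the real line into $N$ *cells*. For $w=(c_1,\dots,c_s,b_0,\dots,b_N)$, let $f_w=\sum_lc_l\phi_l^{\mathbf x}$. Let $h_w$ be the continuous function with $h_w(0)=b_0$ and slope $b_j$ on the $j$th cell. Let $\mathcal W$ be a product grid of mesh $n^{-8}$, including the endpoints, in the box

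$$|c_l|\le C_0,\qquad|b_0|\le C_0,\qquad A^{-1}\le b_1,\dots,b_N\le A.\tag{6}$$

Start at any $w\in\mathcal W$. One round consists of four steps.

1. Compute $t_i=h_w^{-1}(f_w(x_i))$ for $i\le n$. Renumber these examples so that $t_1\le\dots\le t_n$, breaking ties by the original index. Define $\Psi_i$ by $w'\cdot\Psi_i=f_{w'}(x_i)-h_{w'}(t_i)$ for all $w'$.

2. Test the *single rows* $(\Psi_i,\ y_i-t_i,\ 1/N)$ with $\gamma=\gamma_1$.

3. If they are accepted, test the *pair rows* $\big((\nabla\Psi)_{ik},\,(\nabla(y-t))_{ik},\,(\nabla t)_{ik}\big)$ with $\gamma=\gamma_2$, where
$$(\nabla a)_{ik}=\frac{a_k-a_i}{\sqrt{k-i}},\qquad 1\le i<k\le n.\tag{7}$$

4. At the first rejection, replace $w$ by the point of $\mathcal W$ nearest to $w+v/|v|^2$. If nothing is rejected, stop.

When $p\le1/2$, the single rows are grouped by the cell of $t_i$, the pair rows are grouped by the cells of $t_i$ and $t_k$, and each group is tested separately. Thus there are always at most $G$ single tests and $G^2$ pair tests.

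On stopping, or after $n^8$ rounds, the algorithm outputs

$$f^{\mathbf z}=f_w=\sum_{l=1}^sc_l\phi_l^{\mathbf x}.\tag{8}$$

It uses one symmetric eigendecomposition and polynomially many arithmetic operations and kernel evaluations.

The link is fitted only coarsely, and the pair rows keep this from harming the order. For two examples with close scores, the error in the link almost cancels. Step (T3) then isolates the pairs whose order is still in doubt.

The table summarizes our results in terms of the exponent $a$ in the rate $m^{-a}$, ignoring logarithms. The error bounds hold for every Mercer kernel, and the impossibility results hold for one explicit kernel.

| Link | Ranking, any algorithm | Ranking, polynomial time | Regression, any algorithm |
|---|---|---|---|
| $1/2<p\le1$ | $\theta$ | $\theta$ | at most $\frac{2+2p}{3+2p}$ |
| $0<p\le1/2$ | $\theta$ | at least $1-2(1-\theta)/p$ | at most $\frac{2+2p}{3+2p}$ |
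| $p=0$ | $\theta$ | at most $2/3$ (conditional) | at most $2/3$ |

Earlier rates for kernel least squares ranking [1, 3, 5, 6] require regularity of $f_\rho$ itself. Empirical risk minimization gives fast misranking rates [4], but it is a nonconvex combinatorial problem. In single-index models, root-$m$ estimators of the index are known in fixed dimension, under identifiability and regularity conditions on the design [7, 8]. Kernel features need not satisfy these conditions.

Efficient algorithms for arbitrary designs begin with the Isotron [9]. Kakade et al. [10] obtain a dimension-free squared error of order $m^{-1/4}$, and Hu, Tian, and Yang [11] obtain an excess matching loss of order $m^{-1/2}$ for bi-Lipschitz links, both up to logarithms. These methods estimate $f_\rho$, so a ranking bound deduced from their squared error is limited by the last column of the table. To our knowledge, Theorem 5 is the first polynomial-time guarantee that passes this limit without such design conditions.

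We borrow several ideas. Perceptron steps analyzed through the inverse link come from [9, 10]. Differencing out a nuisance function is used in [12], separating points of high leverage in [13], and checking monotonicity at all distances in [14]. The reduction in Section 5 is inspired by moment-matching and cryptographic lower bounds for Massart noise [15, 16].

## 2. The Certificate Theorem

This section is deterministic. We show that a rejection moves $w$ toward a good parameter, and that acceptance certifies the order induced by $f_w$ on the sample.

**Lemma 1.** *Consider one peeling test whose feature vectors span a space of dimension at most $q$, where $80A^5\delta\sqrt q\le1$. Fix $w^*$ and put $e_\iota=w^*\cdot\Psi_\iota$. Suppose that $u=\mu+\xi$, that $\|P_S\xi\|_S\le\gamma$ for every layer $S$, and that*

$$e_\iota=a_\iota\mu_\iota+e'_\iota+e''_\iota,\qquad A^{-1}\le a_\iota\le A,\qquad|e'_\iota|\le\delta\omega_\iota,\qquad\|e''\|\le\gamma.\tag{9}$$

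*If the test rejects, then $v\cdot w^*\ge1$. If it accepts, then*

$$\sum_\iota\Big(|e_\iota|-\frac{\omega_\iota}{4A}\Big)_+^2\le196A^8\gamma^2.\tag{10}$$

*Proof.* On a layer $S$ we have $P_Se=e$ and $\|e'+e''\|_S\le\tau_S$. Solving (9) for $\mu$ gives

$$\langle u,e\rangle_S\ge\|e\|_S\big(A^{-1}\|e\|_S-2A\tau_S\big),\qquad\|P_Su\|_S\le A\|e\|_S+2A\tau_S.\tag{11}$$

If (T1) rejects, the second inequality gives $\|e\|_S\ge3A^2\tau_S$. The first then gives $v\cdot w^*=\langle u,e\rangle_S\ge3A^3\tau_S^2\ge1$.

If (T1) does not reject, then $\langle u,e\rangle_S\le5A^3\tau_S\|e\|_S$, so $\|e\|_S\le7A^4\tau_S$. When (T3) is applied we have $\tau_S\le2\delta\|\omega\|_S$. Hence every discarded row satisfies

$$e_\iota^2\le(P_S)_{\iota\iota}\|e\|_S^2\le\frac{2q\,\omega_\iota^2}{\|\omega\|_S^2}\cdot196A^8\delta^2\|\omega\|_S^2\le\frac{\omega_\iota^2}{16A^2}.$$

Only the last layer contributes to (10), and on that layer $\tau_S\le2\gamma$. ∎

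The next lemma explains the weights in (7).

**Lemma 2.** *Let $t_1\le\dots\le t_n$ and $\eta\in\mathbb R^n$. For $i<k$, put $E_{ik}=(\eta_i-\eta_k)_+$ if $t_i<t_k$, and $E_{ik}=|\eta_i-\eta_k|$ if $t_i=t_k$. Then some nondecreasing function $\chi$ satisfies*

$$\sum_i(\eta_i-\chi(t_i))^2\le3E,\qquad\text{where } E=\sum_{i<k}\frac{E_{ik}^2}{k-i}.\tag{12}$$

*Proof.* Let $\hat\eta$ be the nondecreasing sequence closest to $\eta$ in $\ell^2$. On a maximal block where $\hat\eta$ is constant, its value is at least the mean of $\eta$ over any final segment, and at most the mean over any initial segment. Otherwise, moving that segment would improve the fit.

If $\eta_i>\hat\eta_i$ and the block of $i$ ends at $j$, Jensen's inequality therefore gives

$$(\eta_i-\hat\eta_i)^2\le\frac1{j-i+1}\sum_{k=i}^j(\eta_i-\eta_k)_+^2\le\sum_{k>i}\frac{E_{ik}^2}{k-i}.$$

The case $\eta_i<\hat\eta_i$ is symmetric, so $\|\eta-\hat\eta\|^2\le2E$.

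Let $\Pi$ average over each set of indices with equal $t_i$. On such a set of size $b$, the sum of squared deviations of $\eta$ from its mean equals $b^{-1}\sum_{i<k}(\eta_i-\eta_k)^2$. Thus $\|\eta-\Pi\eta\|^2\le E$. The sequence $\Pi\hat\eta$ is a nondecreasing function of $t_i$, and

$$\|\eta-\Pi\hat\eta\|^2=\|\eta-\Pi\eta\|^2+\|\Pi(\eta-\hat\eta)\|^2\le3E.\qquad∎$$

For $i\le n$, write

$$\eta_i=f_\rho(x_i),\qquad\xi_i=y_i-\eta_i,\qquad\Delta_i=(g-g_V)(x_i)-\bar\Delta,\qquad\bar\Delta=\int(g-g_V)\,d\rho_X.$$

Since $\sum_{k\ne i}|k-i|^{-1}\le4\log n$, we have

$$\|\nabla a\|^2\le8\log n\,\|a\|^2\qquad(a\in\mathbb R^n).\tag{13}$$

**Theorem 3.** *Assume (H2) with $p>0$, and suppose that $s\le s_0$ and $\|\Delta\|\le\gamma_1$. Suppose also that, for every $w\in\mathcal W$,*

$$\|P_S\xi\|_S\le\gamma_1\ \text{ on all single layers},\qquad\|P_S\nabla\xi\|_S\le\gamma_2\ \text{ on all pair layers}.\tag{14}$$

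*Then the algorithm stops with all tests accepted, and some nondecreasing function $\chi$ satisfies*

$$\sum_{i=1}^n\big(\eta_i-\chi(f^{\mathbf z}(x_i))\big)^2\le CG^3N\log^2n.\tag{15}$$

*Proof.* Let $h_0$ be affine on each cell and agree with $h$ at $0,1/N,\dots,1$. Extend $h$ by $h_0$ outside $[0,1]$, and put $h_1=h-h_0$. Each slope of $h_0$ is a value of $h'$ on the same cell. By (2), the function $h_1$ is $\delta$-Lipschitz, $|h_1|\le\delta/N$, and

$$|h'(t)-h_0'(t')|\le\delta\qquad\text{for }t\in[0,1],\ |t-t'|\le1/N.\tag{16}$$

Define $w^*$ by $f_{w^*}=g_V$ and $h_{w^*}=h_0-\bar\Delta$. Since $\|g\|_K\le D\kappa^{2r}$ and $|h(0)|\le\kappa\|g\|_K+A$, this point lies in the box (6). In any round,

$$e_i:=w^*\cdot\Psi_i=h(\eta_i)-h_0(t_i)-\Delta_i.\tag{17}$$

We first check the dimension condition of Lemma 1. For $p>1/2$, take $q=2s_0+1$. Then $\delta\sqrt q=O(s_0^{1/2-p})\to0$. For $p\le1/2$, take $q=s_0+4$, which is allowed because every $h_{w'}$ is affine on each cell. The condition then follows from the choice of $N$.

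*Step 1 (single rows).* Put $\mu_i=\eta_i-t_i$. We have $h(\eta_i)-h(t_i)=a_i\mu_i$ with $a_i\in[A^{-1},A]$. So (9) holds with $e_i'=h_1(t_i)$ and $e''=-\Delta$, and Lemma 1 applies.

Suppose that all single tests accept. The numbers $o_i=(|e_i|-1/(4AN))_+$ then satisfy $\|o\|^2\le196A^8G\gamma_1^2$. Since $A\delta\le1/4$,

$$|\mu_i|\le A\big(|e_i|+\delta/N+|\Delta_i|\big)\le\frac1{2N}+A(o_i+|\Delta_i|).$$

Call $i$ *exceptional* if $|\mu_i|>1/N$. For such $i$ we get $|\mu_i|\le2A(o_i+|\Delta_i|)$. Writing $C_A$ for constants depending only on $A$, we conclude that

$$\sum_{i\text{ exceptional}}\mu_i^2\le C_AG\gamma_1^2.\tag{18}$$

*Step 2 (pair rows).* These rows are tested only when (18) holds. Put $\tilde e=e+\Delta$. If neither $i$ nor $k$ is exceptional, let

$$a=\int_0^1h'\big(\eta_i+\lambda(\eta_k-\eta_i)\big)\,d\lambda,\qquad a_0=\int_0^1h_0'\big(t_i+\lambda(t_k-t_i)\big)\,d\lambda.$$

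Then $|a-a_0|\le\delta$ by (16), and

$$\tilde e_k-\tilde e_i=a(\mu_k-\mu_i)+(a-a_0)(t_k-t_i).\tag{19}$$

If $i$ or $k$ is exceptional, we use instead

$$\tilde e_k-\tilde e_i=(\mu_k-\mu_i)+\big(h_1(t_k)-h_1(t_i)\big)+\big((a_k-1)\mu_k-(a_i-1)\mu_i\big).\tag{20}$$

The last term is at most $2A\max\{|\mu_i|,|\mu_k|\}$ in absolute value, and the maximum is attained at an exceptional index.

Divide (19) and (20) by $\sqrt{k-i}$. This gives a decomposition (9) of $\nabla e$, in which $e'$ is the second term of (19) or (20). The remainder $e''$ consists of $-\nabla\Delta$ and the last term of (20). By (13) and (18),

$$\|e''\|^2\le C_AG\gamma_1^2\log n\le\gamma_2^2.$$

So Lemma 1 applies to the pair tests as well.

*Step 3 (termination).* By construction $w\cdot\Psi_i=0$, so $v\cdot w=0$ at each rejection. Lemma 1 gives $v\cdot w^*\ge1$, and hence

$$\big|w+v/|v|^2-w^*\big|^2\le|w-w^*|^2-|v|^{-2}.$$

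The quantities $|t_i|$ and $|\Psi_i|$, and the diameter of the box, are all $O(\sqrt n)$. In particular $|v|\le Cn^3$. Projection onto the box does not increase the distance to $w^*$, and rounding to the grid changes its square by $O(n^{-7})$. Each rejection therefore lowers $|w-w^*|^2$ by at least $cn^{-6}$. There are at most $Cn^7<n^8$ rejections.

*Step 4 (the certificate).* Consider the final round. For $i<k$, (17) gives

$$h(\eta_k)-h(\eta_i)=h_0(t_k)-h_0(t_i)+(e_k-e_i)+(\Delta_k-\Delta_i).$$

Here $h_0(t_k)-h_0(t_i)$ is at least $(t_k-t_i)/A$, and it vanishes when $t_i=t_k$. In the notation of Lemma 2,

$$\frac{E_{ik}}{\sqrt{k-i}}\le A\Big(|(\nabla e)_{ik}|-\frac{(\nabla t)_{ik}}{4A}\Big)_++A|(\nabla\Delta)_{ik}|.$$

Summing (10) over the at most $G^2$ pair tests and using (13), we obtain $E\le CG^2\gamma_2^2$. Since $t_i$ is an increasing function of $f^{\mathbf z}(x_i)$, Lemma 2 proves (15). ∎

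## 3. The Error Analysis

We need a standard type of estimate for the truncated space.

**Lemma 4.** *Assume (H1) and (H2). With confidence $1-2/n$, one has $s\le s_0$ and $\operatorname{Var}(g-g_V)\le Cn^{-\theta}$.*

*Proof.* For $n<i\le2n$, put $\zeta_i=(L_K+\epsilon)^{-1/2}(K_{x_i}-\mathbb EK_x)$. These vectors are independent and centered, with $\|\zeta_i\|_K^2\le b:=1+4\kappa^2/\epsilon$ and $T:=\mathbb E\,\zeta_i\otimes\zeta_i\preceq I$. For such vectors, the operator Bernstein inequality [17] gives

$$\operatorname{Prob}\Big\{\Big\|\frac1n\sum_i\zeta_i\otimes\zeta_i-T\Big\|>\frac18\Big\}\le Cb\,e^{-cn/b}.$$

Their mean $\bar\zeta$ satisfies $\mathbb E\|\bar\zeta\|_K\le\sqrt{b/n}$, so the bounded differences inequality gives the same bound for $\operatorname{Prob}\{\|\bar\zeta\|_K^2>1/8\}$. Both bounds are $o(1/n)$, because $\alpha(1-\theta)<1$. Outside these events, the operator

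$$(L_K+\epsilon)^{-1/2}L_K^{\mathbf x}(L_K+\epsilon)^{-1/2}=\frac n{n-1}\Big(\frac1n\sum_i\zeta_i\otimes\zeta_i-\bar\zeta\otimes\bar\zeta\Big)$$

is within $1/2$ of $T$. Therefore

$$L_K\preceq2L_K^{\mathbf x}+\epsilon,\qquad L_K^{\mathbf x}\preceq\tfrac32L_K+\tfrac12\epsilon.\tag{21}$$

By the second relation, $\lambda_l^{\mathbf x}\ge\epsilon$ implies $\lambda_l\ge\epsilon/3$. Thus $s\le s_0$.

Let $Q$ be the projection onto $V^\perp$. For $r\le1/2$, the first relation and the operator monotonicity of $t^{2r}$ give $\|QL_K^r\|\le(3\epsilon)^r$. For $r>1/2$, the perturbation bounds for powers of positive operators [18] give

$$\|QL_K^r\|\le\epsilon^r+\|L_K^r-(L_K^{\mathbf x})^r\|\le\epsilon^r+C\|L_K-L_K^{\mathbf x}\|_{\rm HS}^{\min\{r,1\}}.$$

By [1, Lemma 10], the last norm is at most $Cn^{-1/2}\log n$ with confidence $1-1/n$. This is at most $\epsilon^{\max\{r,1\}}$, since $\alpha(1-\theta)\max\{r,1\}<1/2$. So $\|QL_K^r\|\le C\epsilon^r$ in both cases, and

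$$\operatorname{Var}(g-g_V)=\|L_K^{1/2}Qg\|_K^2\le D^2\|L_K^{1/2}Q\|^2\|QL_K^r\|^2\le C\epsilon^{2r+1}.\qquad∎$$

We can now prove the main result.

**Theorem 5.** *Let $K$ be any Mercer kernel and let $\rho\in\mathcal P_p$. With confidence $1-C/m$, the output (8) uses at most $Cm^{1-\theta}$ empirical eigenfunctions and satisfies*

$$\mathcal R(f^{\mathbf z})\le\begin{cases}Cm^{-\theta}\log^2m,&\text{if }1/2<p\le1,\\[2pt]Cm^{-1+2(1-\theta)/p}\log^2m,&\text{if }2(1-\theta)<p\le1/2.\end{cases}\tag{22}$$

*The same bounds hold for $\mathbb E\,\mathcal R(f^{\mathbf z})$.*

*Proof.* Condition on $x_{n+1},\dots,x_{2n}$ in the event of Lemma 4. This fixes $V$ and $\mathcal W$, and $\log|\mathcal W|\le30N\log n$. We use four events, each of probability at least $1-1/n$.

(i) The $\Delta_i$ are independent and bounded by a constant. Bernstein's inequality gives $\|\Delta\|^2\le C(n^{1-\theta}+\log n)\le\gamma_1^2$.

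(ii) Condition on all inputs. Each $w\in\mathcal W$ then determines its ordering and at most $n^2$ nonempty layers, while the $\xi_i$ are independent, centered, and bounded by $1$. The unit sphere in the range of $P_S$ has a $1/2$-net of at most $5^{3N}$ points. Apply Hoeffding's inequality to the inner product of each net point with $\xi$, or with $\nabla\xi$ using (13). A union bound gives

$$\|P_S\xi\|_S^2\le CN\log n,\qquad\|P_S\nabla\xi\|_S^2\le CN\log^2n$$

for all $w$ and all layers, with an absolute constant $C$. Thus (14) holds.

(iii) By (H3) and Chernoff's bound on a partition of mesh $(\log n)/n$, every interval $I$ contains at most $C(n|I|+\log n)$ of the $\eta_i$.

(iv) Define

$$U(f)=\frac1{n(n-1)}\sum_{i\ne k}|\eta_i-\eta_k|\,\mathbf 1\big\{(\eta_i-\eta_k)(f(x_i)-f(x_k))\le0\big\}.$$

For fixed $f$, this is a $U$-statistic with kernel in $[0,1]$ and mean $\bar U(f)\ge\mathcal R(f)$. Chernoff bounds for $\lfloor n/2\rfloor$ independent terms apply to it [19], so

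$$\operatorname{Prob}\{U(f)\le\bar U(f)/2\}\le\exp\big(-\lfloor n/2\rfloor\bar U(f)/8\big).$$

A union bound gives

$$\mathcal R(f_w)\le2U(f_w)+\frac{CN\log n}n\qquad\text{for all }w\in\mathcal W.\tag{23}$$

On these events Theorem 3 applies. Put $d_i=|\eta_i-\chi(f^{\mathbf z}(x_i))|$. Since $\chi$ is nondecreasing, every pair counted in $U(f^{\mathbf z})$ satisfies $|\eta_i-\eta_k|\le2\max\{d_i,d_k\}$. Assign the pair to the index with the larger $d$. By (iii),

$$n(n-1)\,U(f^{\mathbf z})\le C\sum_id_i(nd_i+\log n)\le C\big(n\|d\|^2+\log^2n\big).$$

Together with (15) and (23), this gives $\mathcal R(f^{\mathbf z})\le CG^3Nn^{-1}\log^2n$. Substituting $G$ and $N$ proves (22). The bound in expectation follows from $\mathcal R\le1$. ∎

If computation is unrestricted, no Hölder condition is needed. The following bound adapts the argument of [4] to the space $V$.

**Proposition 6.** *On $\mathcal P_0$, empirical risk minimization over a net in $V$ attains $\mathbb E\,\mathcal R\le Cm^{-\theta}\log m$.*

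*Proof.* Condition as before. Let $\mathcal F$ be a $1/n$-net of the ball of radius $C_0$ in $V$, with $\log|\mathcal F|\le Cs_0\log n$.

Let $d$ be the centered version of $f-g$. A pair misordered or tied by $f$ satisfies $|f_\rho(x)-f_\rho(x')|\le2A\max\{|d(x)|,|d(x')|\}$. Hence $\mathcal R(f)\le C\operatorname{Var}(f-g)$ by (H3), and $\min_{\mathcal F}\mathcal R\le Cn^{-\theta}$.

Maximize $\sum_{i,k\le n}(y_i-y_k)\operatorname{sgn}(f(x_i)-f(x_k))$ over $\mathcal F$. This is the same as minimizing the $U$-statistic $U_f$ with kernel $(y-y')J_f(x,x')$, where

$$J_f(x,x')=\tfrac12\big[\operatorname{sgn}(f_\rho(x)-f_\rho(x'))-\operatorname{sgn}(f(x)-f(x'))\big].$$

Its mean is $\mathcal R(f)$. Put $\pi(x)=\mathbb E_{x'}|J_f(x,x')|$. By (H3), the points $x'$ with $|f_\rho(x')-f_\rho(x)|\le\pi(x)/(4D)$ have mass at most $\pi(x)/2$. Thus $\mathcal R(f)\ge\mathbb E\pi^2/(8D)$. The conditional mean of the kernel given $(x,y)$ is bounded by $\pi(x)$, so its variance $\sigma^2$ is at most $8D\mathcal R(f)$.

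For a symmetric kernel bounded by $1$, Arcones' inequality [20] gives $|U_f-\mathbb EU_f|\le C(\sigma\sqrt{u/n}+u/n)$ with confidence $1-4e^{-u}$. Taking $u=\log(4n|\mathcal F|)$, we obtain

$$|U_f-\mathcal R(f)|\le\tfrac12\mathcal R(f)+Cn^{-\theta}\log n\qquad\text{for all }f\in\mathcal F$$

with confidence $1-1/n$. The claim follows. ∎

## 4. The Statistical Lower Bounds

In this section and the next we take

$$X=[-1,1]^{\mathbb N},\qquad K(x,x')=\sum_{l\ge1}l^{-\alpha}x^{(l)}x'^{(l)},\tag{24}$$

and assume that $D$ exceeds a constant depending on $r$. The functions $l^{-\alpha/2}x^{(l)}$ form an orthonormal basis of $\mathcal H_K$.

**Theorem 7.** *For every $p\in[0,1]$ and every estimator $\hat f$,*

$$\sup_{\rho\in\mathcal P_p}\mathbb E\,\mathcal R(\hat f)\ge cm^{-\theta},\qquad\sup_{\rho\in\mathcal P_p}\mathbb E\operatorname{Var}(\hat f-f_\rho)\ge cm^{-(2+2p)/(3+2p)}.\tag{25}$$

*The first bound holds even if the link is known to be the identity.*

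*Proof.* We use Assouad's method [21]. Both constructions involve independent uniform signs $\omega_1,\dots,\omega_d$ that affect disjoint sets of inputs, so the signs remain independent given the sample. Labels are Bernoulli, and $x^{(1)}$ is uniform on $[1/4,3/4]$.

Let $\pi_j$ be the smaller of the two posterior probabilities of $\omega_j$. If flipping $\omega_j$ changes the law of the sample by Kullback–Leibler divergence at most $1/2$, then Pinsker's inequality gives $\mathbb E\pi_j\ge1/4$.

For the first bound, let $d\in[m^{1-\theta},2m^{1-\theta})$ be a power of two, and let $v_1,\dots,v_d$ be the rows of a Hadamard matrix. With an independent uniform index $j$ and sign $\sigma$, set

$$x=(x^{(1)},\sigma v_j,0,\dots),\qquad f_\rho(x)=x^{(1)}+a\sigma\omega_j,\qquad a=c(d+1)^{-\alpha(r+1/2)}.$$

The coordinates are uncorrelated, so $L_K$ is diagonal, with nonzero eigenvalues $1/48$ and $l^{-\alpha}$ for $2\le l\le d+1$. The function $f_\rho-x^{(1)}$ is linear, with a coefficient vector of length $a$. Hence $\rho\in\mathcal P_p$ with the identity link. The divergence is at most $Cma^2/d$, which is below $1/2$ for small $c$.

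Consider a pair with indices $j,j'$, signs $\sigma=1$ and $\sigma'=-1$, and first coordinates within $a$ of each other. Then $f_\rho(x)-f_\rho(x')$ is at least $a$ if $\omega_j=\omega_{j'}=1$, and at most $-a$ if $\omega_j=\omega_{j'}=-1$. Any decision about this pair has posterior loss at least $a\pi_j\pi_{j'}$. Such pairs have mass at least $a/2$, so the Bayes risk is at least

$$\frac{a^2}2\,\mathbb E\Big(\frac1d\sum_j\pi_j\Big)^2\ge\frac{a^2}{32}.$$

For the second bound, take $x=(x^{(1)},0,\dots)$, $g=x^{(1)}$, and

$$f_\rho=x^{(1)}+cd^{-1-p}\sum_{j=1}^d\omega_j\varphi_j(x^{(1)}),\qquad d=\lceil m^{1/(3+2p)}\rceil.$$

Here the $\varphi_j$ are copies of a fixed smooth bump with integral zero, placed on $d$ equal subintervals of $[1/4,3/4]$. For small $c$, the inverse of this function satisfies (2), and the divergence is at most $1/2$. By Bessel's inequality, each bump contributes at least $cd^{-3-2p}\,\mathbb E\pi_j$ to the Bayes risk. Summing over $j$ completes the proof. ∎

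## 5. The Computational Lower Bound

We now show that the Hölder condition cannot be dropped from Theorem 5, even for links whose derivative is arbitrarily close to $1$. Auxiliary symbols in this section are local to it.

In *learning parity with noise* (LPN), a secret $\mathsf s\in\mathbb F_2^\nu$ is chosen uniformly and must be recovered from independent samples $(\mathsf a,\xi)$. The vector $\mathsf a$ is uniform, and $\xi$ is $(-1)^{\mathsf a\cdot\mathsf s}$ flipped with a fixed probability $\vartheta<1/2$. The algorithm of [22] takes time $2^{O(\nu/\log\nu)}$. That time $2^{O(\sqrt\nu)}$ does not suffice is an assumption used in cryptography [23].

Fix a rational $\delta\in(0,1/4]$, an integer $q\ge1$, and distinct rationals $u_0,\dots,u_q\in[1-\delta,1+\delta]$. Let $\mathcal L_0,\dots,\mathcal L_q$ be the Lagrange polynomials of these nodes. Constants may now also depend on these choices and on $\vartheta$. For an integer $w$, put $k=\lceil48/\delta^2\rceil w$. For $z\in\{\pm1\}^k$, write

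$$\bar z=\frac1k\sum_iz_i,\qquad\gamma(z)=1-\frac1k-\bar z,\qquad z_T=\prod_{i\in T}z_i.$$

Let $B=\{z:|\bar z|\le\delta/2\}$, and let $\mathcal T$ be the family of sets $T\subseteq\{1,\dots,k\}$ with $|T|\ge w$.

**Lemma 8.** *For large $w$, one can compute in time $2^{O(k)}$ functions $W_0,\dots,W_q$ on $\{\pm1\}^k$ that sum to $1$, are nonnegative on $B$, equal $\mathcal L_j(\gamma(z))$ outside $B$, and have the form*

$$W_j(z)=\frac1{q+1}+\sum_{T\in\mathcal T}\widehat W_j(T)\,z_T.\tag{26}$$

*Proof.* Let $z$ be uniform. By Bonami's inequality and Hölder's inequality, a polynomial $Q$ of degree less than $w$ satisfies $\|Q\|_2\le3^w\|Q\|_1$ [24]. By Hoeffding's inequality, $\operatorname{Prob}(B^c)\le2e^{-6w}$. The Schwarz inequality then gives $\mathbb E|Q|\mathbf 1_{B^c}\le\sqrt2\,3^we^{-3w}\|Q\|_1$, so for large $w$

$$\mathbb E|Q|\mathbf 1_{B^c}\le e^{-w}\,\mathbb E|Q|\mathbf 1_B.$$

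Consequently the functional

$$Q|_B\mapsto-\mathbb E\Big[\Big(\mathcal L_j(\gamma)-\frac1{q+1}\Big)Q\,\mathbf 1_{B^c}\Big]$$

is well defined and has norm at most $Ce^{-w}$ on a subspace of $L^1(B)$. By the Hahn–Banach theorem, it is represented by a function $\varphi_j$ on $B$ with $|\varphi_j|\le Ce^{-w}$.

For $j\ge1$, put $W_j=1/(q+1)+\varphi_j$ on $B$ and $W_j=\mathcal L_j(\gamma)$ elsewhere. Put $W_0=1-\sum_{j\ge1}W_j$. These functions have all the required properties when $w$ is large. The properties form a feasible rational linear program of size $2^{O(k)}$, which can be solved in time $2^{O(k)}$. ∎

In the next theorem, a polynomial-time algorithm may be randomized and reads real inputs digit by digit. It may output any score that can be evaluated in time polynomial in $m$.

**Theorem 9.** *Let $A>1$ and $0<c_0\le1/3$. Suppose that a polynomial-time algorithm for the kernel (24) satisfies $\sup_{\rho\in\mathcal P_0}\mathbb E\,\mathcal R(\hat f)=O(m^{-2/3-c_0})$. Then LPN can be solved with probability $1-o(1)$ in time $2^{O(\sqrt\nu)}$.*

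*Proof.* Choose $\delta$ small in terms of $A$, and choose $q\ge\max\{2/c_0,\ \alpha(r+1/2)+1\}$. Set

$$w=\lceil2\sqrt\nu\rceil,\qquad N=2^{qk},\qquad\ell=\frac1{16N},\qquad m=2^{-4k}N^3.\tag{27}$$

Draw uniform matrices $M_1,\dots,M_k\in\mathbb F_2^{\nu\times w}$, and put $\mathsf s_i=M_i^{\mathsf T}\mathsf s$. Except with probability $2^{-\nu}+k2^{-w}+2^{k-3\nu}=o(1)$, all the $\mathsf s_i$ are nonzero and $[M_i]_{i\in T}$ has rank $\nu$ for every $T\in\mathcal T$. Fix such matrices and such a secret. It is enough to find the $\mathsf s_i$.

*Step 1 (a ranking problem).* Divide $[1/4,3/4]$ into $N$ *blocks* of length $8\ell$. Independently for each block, draw a uniform $\mathsf c=(\mathsf c_1,\dots,\mathsf c_k)\in(\mathbb F_2^w)^k$, and put $z_i=(-1)^{\mathsf s_i\cdot\mathsf c_i}$. If $z\in B$, let $\zeta=u_j$ with probability $W_j(z)$. Otherwise let $\zeta=\gamma(z)$. Let $v$ be the vector whose entries are $1$ and all the signs $(-1)^{\mathsf u\cdot\mathsf c_i}$, with $i\le k$ and $\mathsf u\ne0$. Its dimension $d$ is less than $2^k$.

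To generate an example, choose a uniform block, with midpoint $\tau$. Independently choose a uniform $\omega\in[-1/2,1/2]$, a uniform sign $\sigma$, and a sign $\beta$ with mean $4\ell\zeta$. Put

$$x=(\tau+\ell\omega,\ \sigma v,\ 0,\dots),\qquad y=x^{(1)}+\sigma\beta/4.\tag{28}$$

We check that the resulting $\rho$ lies in $\mathcal P_0$ with probability $1-o(1)$. The value $f_\rho=x^{(1)}+\ell\sigma\zeta$ stays in its block and has density at most $16$, so (H3) holds.

The average of $vv^{\mathsf T}$ over the blocks has expected squared Frobenius distance at most $d^2/N=o(1)$ from $I$. Its spectrum therefore lies in $[1/2,2]$ with probability $1-o(1)$. Moreover, $x^{(1)}$ is uncorrelated with the other coordinates and has variance $1/48+o(1)$. This gives (H1).

The function $g=x^{(1)}+\ell\sigma\gamma(z)$ is linear in $x$, because $1,z_1,\dots,z_k$ are entries of $v$ in fixed positions. Its second term has a coefficient vector of length at most $\ell$. Hence

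$$\|L_K^{-r}g\|_K\le49^r+2^r\ell(d+1)^{\alpha(r+1/2)}\le D.$$

Finally, fix a smooth odd function $\varphi$, supported in $(-4,4)$ and equal to $1$ on $[1/4,7/4]$. On each block define

$$h(\tau+\ell t)=\tau+\ell t+\ell\,(\gamma(z)-\zeta)\,\varphi(t),$$

and let $h$ be the identity outside the blocks. In each block, either $\zeta=\gamma(z)$ or both numbers lie in $[1-\delta,1+\delta]$. Therefore $h\circ f_\rho=g$ and $|h'-1|\le2\delta\|\varphi'\|_\infty$. This gives (H2).

*Step 2 (a good ranking reveals the secret).* Run the algorithm on $m$ examples from $\rho$. Call a block *special* if $z=(1,\dots,1)$. Then $\zeta=-1/k$ on special blocks and $\zeta\ge1/k$ on all others.

For each block, draw $\omega,\omega'$ uniformly from $[-1/(2k),1/(2k)]$, and *flag* the block if

$$\hat f(\tau+\ell\omega,v,0,\dots)\le\hat f(\tau+\ell\omega',-v,0,\dots).$$

The values of $f_\rho$ at these two points differ by $\ell(\omega-\omega'+2\zeta)$. So if a block is flagged but not special, or special but not flagged, this pair incurs a loss of at least $\ell/(2k)$ in (1). The pairs of this form in one block have mass $1/(4k^2N^2)$. Given $\rho\in\mathcal P_0$, the expected fraction of misidentified blocks is therefore at most

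$$128k^3N^2\,\mathbb E\mathcal R(\hat f)\le Ck^32^{4k}N^{-3c_0}\le Ck^32^{-2k}=o(2^{-k}).\tag{29}$$

On a special block, $\mathsf c_i$ is uniform in the hyperplane orthogonal to $\mathsf s_i$. By Chernoff's bound, with probability $1-o(1)$ there are $(1+o(1))2^{-k}N$ special blocks, and for every $i$ each $\mathsf u\notin\{0,\mathsf s_i\}$ is orthogonal to $\mathsf c_i$ in at most three fifths of them. By (29) and Markov's inequality, with probability $1-o(1)$ each $\mathsf s_i$ is the nonzero vector orthogonal to $\mathsf c_i$ in the largest number of flagged blocks. Exhaustive search finds it in time $2^{O(k)}$.

*Step 3 (simulation from LPN).* With probability $1-o(1)$, no block is sampled more than $n_0=2m/N$ times. It therefore suffices to produce, for each block, its vector $\mathsf c$ together with $n_0$ signs.

Given $\zeta=u$, these signs have density $\Lambda_u(\beta)=\prod_{i\le n_0}(1+4\ell u\beta_i)$ with respect to the uniform law. The terms of different degrees in $u$ are orthogonal. For $|u|\le2$, the term of degree $j$ has squared norm at most $(64n_0\ell^2)^j=(2^{-4k}/2)^j$. Thus $\|\Lambda_u-1\|_2\le2^{-2k}$, and the terms of degree above $q$ have total norm at most $N^{-2}$.

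It follows that the required density of the signs given $\mathsf c$ is within $CN^{-2}$ in $L^1$ of

$$\sum_jW_j(z)\Lambda_{u_j}.\tag{30}$$

Indeed, (30) is exact for $z\in B$. For $z\notin B$, it is the Lagrange interpolant of $u\mapsto\Lambda_u$ at $u=\gamma(z)$, which reproduces all terms of degree at most $q$.

Take one LPN sample $(\mathsf a,\xi)$. Choose $T\in\mathcal T$ uniformly, and choose $\mathsf c$ uniformly subject to $\sum_{i\in T}M_i\mathsf c_i=\mathsf a$. By the rank condition, $\mathsf c$ is uniform and independent of $T$. Also $\mathbb E(\xi\mid\mathsf c,T)=(1-2\vartheta)z_T$. The function

$$F=\sum_j\Big(\frac1{q+1}+\frac{|\mathcal T|\,\xi}{1-2\vartheta}\,\widehat W_j(T)\Big)\Lambda_{u_j}\tag{31}$$

can be computed without knowing $\mathsf s$. By (26), its conditional expectation given $\mathsf c$ is (30).

The coefficients in (31) sum to $1$ and are $O(2^k)$. Hence $F$ has mean $1$ and $\|F\|_2\le2$. On the set $\{|\sum_i\beta_i|\le k\sqrt{n_0}\}$ we have $|\log\Lambda_{u_j}|\le k2^{-2k}$, so $F=1+O(k2^{-k})$ there. Using rejection sampling, draw the signs from the normalized restriction of $F$ to this set. Its complement has uniform measure at most $2e^{-k^2/2}$. By the Schwarz inequality, the density we sample is within $Ce^{-k^2/4}$ of $F$ in $L^1$.

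Over all $N$ blocks, the simulation differs from Step 1 by at most $CN(N^{-2}+e^{-k^2/4})=o(1)$ in total variation. Step 2 therefore still recovers $\mathsf s$ with probability $1-o(1)$. The total time is $2^{O(k)}=2^{O(\sqrt\nu)}$. ∎

*Remark 10.* The least squares algorithm of [1] need not be consistent for (1) under (H2). Take the linear kernel in the plane, with $x^{(1)}$ uniform and $f_\rho=\psi(x^{(1)})$, where $\psi$ is smooth and nonaffine with positive derivative. Let $x^{(2)}$ be $f_\rho$ plus independent uniform noise. The score $g=x^{(1)}$ satisfies every source condition. Yet both the leading eigenfunction and the least squares solution give $x^{(2)}$ a nonzero coefficient, so the misranking error stays positive at every truncation level. We also note that the factor $m^{-1/2}$ in [1, Theorem 13] does not conflict with (25), since its constant contains $\epsilon^{-1}$.

*Remark 11.* The proof of Theorem 5 uses only the dimension of $V$ and its approximation error. For the linear kernel on the unit ball of $\mathbb R^d$, it applies with $V=\mathcal H_K$, $\Delta=0$, and $N=s_0=\max\{d,\lceil C_0\rceil\}$. Under (H2) and (H3) with $p>1/2$, a single-index model can therefore be ranked in polynomial time with error $O(dm^{-1}\log^2m)$. No further condition on the design is needed.

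*Remark 12.* The parameters of the algorithm depend on the class $\mathcal P_p$, and we have not optimized its running time. For $p>1/2$, Theorems 5 and 7 determine the optimal polynomial-time exponent. For $0<p\le1/2$, we have shown that it tends to $1$ as $r\to\infty$, but its exact value remains open.
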